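\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\tg}{\tilde{\mathbf{g}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{Almost Sure Convergence of Byzantine-Resilient LICM-SGD:
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
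We revisit the theorem of Yang, Zhang, Fang, and Liu that Lipschitz-inspired
coordinate-wise median SGD (LICM-SGD) converges almost surely to a flat region
of a non-convex risk when fewer than half of the workers are Byzantine.
Taken literally, the theorem is false, and we give counterexamples.
The radius of the region must carry a factor that depends on the fraction of
attackers, and convergence must mean reaching the region rather than staying
in it. With these two amendments, we prove the theorem for every Byzantine
minority and under weaker assumptions: almost surely, the iterates visit the
flat region infinitely often or their gradients tend to zero.
The proof sums one descent inequality up to a stopping time.
It uses no confinement of the iterates, no moments beyond the second, and no
martingale convergence theorem. Whenever the median obeys the variance bound
claimed in the original paper, the proof gives the original radius and improves
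its constant from $3+2\gamma$ to $1+2\gamma$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large learning models are commonly trained by stochastic gradient descent
(SGD) on many machines, some of which may be faulty or hostile.
One such Byzantine worker can steer an average of gradients anywhere
\cite{blanchard}, so the server needs a more careful aggregation rule.
The LICM-SGD method of Yang, Zhang, Fang, and Liu \cite{yang} compares each
report with the last two coordinate-wise medians, using a tolerance
$\gamma\ge1$, and averages the reports that pass.
The main theorem on this method \cite[Theorem~2]{yang} asserts almost sure
convergence to the flat region
\begin{equation}\label{eq:printed}
\big\{\w:\norm{\nabla F(\w)}\le(3+2\gamma+\epsilon)\sqrt d\,\sigma_k\big\}.
\end{equation}
Here $F$ is the risk, $d$ is the dimension, $\sigma_k$ is the deviation of the
honest gradients in iteration $k$, and $\epsilon>0$ is arbitrary.

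The analysis in \cite{yang} has two drawbacks.
i) It is long. It passes through a variance bound for the median, an induction
on moments of orders two to four, an imported confinement theorem, a resilience
theorem, and two applications of quasi-martingale convergence.
ii) The variance bound and the confinement claim
\cite[Lemmas~1 and~3]{yang} are false under the stated assumptions, and so is
the main theorem when $\sigma_k$ is the standard deviation of an honest worker.

We therefore do not prove the statement exactly as printed.
Our contribution is a short proof of a corrected statement, together with a
proof that the corrections are needed. The results are as follows:
\begin{itemize}
\item We show that, almost surely, $\nabla F(\w_k)\to0$ or
$\norm{\nabla F(\w_k)}\le(1+2\gamma+\epsilon)\kappa\sqrt d\,\sigma_k$
infinitely often. With $q<m/2$ attackers among $m$ workers, one can always take
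$\kappa^2=(m-q)/(\lceil m/2\rceil-q)$.
The proof needs two elementary inequalities and one telescoping sum.
\item We recover the radius in \eqref{eq:printed} for every Byzantine minority
if $\sigma_k$ bounds the largest honest deviation. Under a variance bound, we
recover it for large systems of independent workers with a small enough
fraction of attackers.
\item We show by one construction that, for fixed $\gamma$, the order of
$\kappa$ cannot be improved, and that the iterates need not stay in the flat
region, whatever constant is used in its radius.
\end{itemize}

Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow.
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:alg} states the
algorithm and our guarantees. Section~\ref{sec:counter} gives the
counterexamples, and Section~\ref{sec:conclusion} concludes.
All proofs appear in Section~\ref{sec:supp}.

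\section{Related Work}\label{sec:related}

We know of no analysis of LICM-SGD other than \cite{yang}.
Convergence proofs for related methods fall into two groups.

The first group starts from an angle condition: given the past, the expected
aggregate is aligned with the true gradient.
Blanchard et al.\ \cite{blanchard} combined this condition with the confinement
and quasi-martingale argument of Bottou \cite{bottou}, and \cite{yang} follows
that route. Confinement in \cite{blanchard} rests on a hypothesis about the
direction of $\nabla F$ far from the origin, which \cite{yang} omits.
The closest earlier simplification is that of Roberts and Smyth
\cite{roberts}, who analyze the scheme of \cite{blanchard} under standard
smoothness assumptions, with resilience of the aggregation rule as a hypothesis.
For LICM-SGD, that hypothesis is itself the obstacle.
The screening test is centered at the previous median. Once we condition on the
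past, the error of that median is a fixed vector that no variance bound controls.

The second group treats the aggregate as an inexact gradient.
Bertsekas and Tsitsiklis \cite{bt} proved gradient convergence without bounded
iterates, for errors that are centered or vanish with the step-size.
Bounds in expectation are known for biased SGD \cite{ajalloeian}, and for
aggregation rules whose error is controlled by the spread of the current honest
reports \cite{allouah,ruan}. The mechanized almost sure results of
\cite{sharma} require that spread to vanish.
Our proof belongs to this group. It uses a standard form of the descent
inequality that retains the squared step, as in Li et al.\ \cite{page}, and its
last step is a pathwise version of Bottou's argument for the convergence of
$\norm{\nabla F(\w_k)}^2$. What we add is to estimate all errors at once in a
weighted norm, stopped on entry to the flat region. In that norm, the previous
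median is as easy to handle as the current one.

Our estimates for the aggregation rule also have precedents.
Lemma~\ref{lem:median} is a counting form of the fact that a median lies between
honest values \cite{xie18}; see \cite{allouah} for related bounds.
Lemma~\ref{lem:screen} shortens a triangle inequality in \cite{yang}.
It is known that attackers can reverse the sign of a median \cite{xie19} and
that skewed noise biases it \cite{karimireddy}. Our counterexamples apply these
two ideas along a whole trajectory of LICM-SGD.

\section{System Model and Problem Statement}\label{sec:model}

{\bf Notation:} Vectors are bold, $[\bv]_j$ is a coordinate, and
$\norm{\cdot}$ is the Euclidean norm. For a random vector, we write
$\norm{\bx}_{L^2}=(\E\norm{\bx}^2)^{1/2}$.

A server minimizes a risk $F:\mathbb{R}^d\to\mathbb{R}$ with the help of $m$
workers, of which $q<m/2$ are Byzantine.
Let $\cH$ be the set of honest workers, and put
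\[
n=m-q,\qquad s=\lceil m/2\rceil-q\ge1 .
\]
In iteration $k$, worker $i$ receives the parameter $\w_k$ and reports a vector
$g_i(\w_k)$. Byzantine reports are arbitrary random vectors and may depend on the
current honest reports. Let $\cP_k$ be the $\sigma$-algebra of the history
before the reports of iteration $k$. We write $\E_k=\E[\,\cdot\mid\cP_k]$ and
$\ba_k=\nabla F(\w_k)$.

\begin{assum}[Bounded Deviation]\label{as:dev}
There are a constant $\sigma$ and $\cP_k$-measurable variables
$\sigma_k\in[0,\sigma]$ such that
$\E_k\norm{g_i(\w_k)-\ba_k}^2\le d\sigma_k^2$ for all $i\in\cH$.
\end{assum}

\begin{assum}[Smooth Risk]\label{as:smooth}
$F$ is bounded below, and $\nabla F$ is $L$-Lipschitz for some $L>0$.
\end{assum}

\begin{assum}[Step-size]\label{as:step}
The step-sizes $\eta_k>0$ are deterministic, $\eta_k\to0$, and
$\sum_k\eta_k=\infty$.
\end{assum}

These assumptions are in force throughout. They all hold in the setting of
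\cite{yang}, where $F$ is bounded below because it has a minimizer.
That paper also assumes unbiased gradients, square-summable step-sizes, three
continuous derivatives, and growth bounds on moments up to order four.
Our convergence proof needs none of these.

\section{A Stopping-Time Approach to the Convergence of LICM-SGD}\label{sec:alg}

We recall the method in Section~\ref{subsec:alg} and state what we prove about it
in Section~\ref{subsec:results}.

\subsection{The LICM-SGD Algorithm}\label{subsec:alg}

\begin{defn}[Coordinate-wise Median]
The median of $m$ numbers is the middle one, or the average of the two middle
ones if $m$ is even. The coordinate-wise median of $m$ vectors applies this
operation to each coordinate.
\end{defn}

\smallskip\hrule\smallskip
\noindent{\bf Algorithm 1:} LICM-SGD \cite{yang}.
\smallskip\hrule\smallskip
\noindent Fix $\w_0\in\mathbb{R}^d$ and $\gamma\ge1$. For $k=0,1,\ldots$:
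\begin{enumerate}
\item Collect the $m$ reports and form their coordinate-wise median $\bu_k$.
\item If $k\ge1$, let $\cT_k$ consist of the workers $i$ with
\[
\big|[g_i(\w_k)-\bu_{k-1}]_j\big|\le\gamma\big|[\bu_k-\bu_{k-1}]_j\big|
\quad\text{for all }j.
\]
\item Let $\tg_k$ be the average of the reports from $\cT_k$.
If $k=0$ or $\cT_k=\emptyset$, let $\tg_k=\bu_k$.
\item Set $\w_{k+1}=\w_k-\eta_k\tg_k$.
\end{enumerate}
\smallskip\hrule\medskip

\begin{rem}
The case $\cT_k=\emptyset$ is left undefined in \cite{yang}.
Any default vector that passes the test in Step~2 would serve equally well.
The case never arises in our counterexamples.
\end{rem}

\subsection{Main Theoretical Results}\label{subsec:results}

Write $\be_k=\bu_k-\ba_k$ for the error of the median and
$\bD_k=\ba_k-\ba_{k-1}$ for the change of the gradient.
We first bound the error of the median.

\begin{lem}[Error of the Median]\label{lem:median}
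The bound
\begin{equation}\label{eq:median}
\E_k\norm{\be_k}^2\le\rho_k^2,\qquad \rho_k\triangleq\kappa\sqrt d\,\sigma_k,
\end{equation}
holds for all $k$ with each of the following constants:
\begin{enumerate}
\item[i)] $\kappa=\kappa_0\triangleq\sqrt{n/s}$, with no further assumption;
\item[ii)] $\kappa=1$, if
$\E_k\max_{i\in\cH}[g_i(\w_k)-\ba_k]_j^2\le\sigma_k^2$ for all $j$ and $k$;
\item[iii)] $\kappa=\sqrt{(n-s)/s}+1/\sqrt n$, if the honest reports are
unbiased and independent given $\cP_k$.
\end{enumerate}
\end{lem}

Part i) suffices for convergence, and the other parts only refine the radius.
In \cite[Lemma~1]{yang}, the value $\kappa=1$ is inferred from the variance bound
alone, because the median lies between two honest reports.
However, those two workers are selected after the noise is seen, so the variance
bound does not apply to them.

The second lemma contains all that we use about the screening test.

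\begin{lem}[Error of the Aggregate]\label{lem:screen}
For every $k\ge1$,
\begin{equation}\label{eq:screen}
\norm{\tg_k-\ba_k}\le\gamma\norm{\be_k}
+(1+\gamma)\big(\norm{\be_{k-1}}+\norm{\bD_k}\big).
\end{equation}
\end{lem}

From now on, fix any $\kappa>0$ for which \eqref{eq:median} holds and any
$c>1+2\gamma$. The next result is our counterpart of \cite[Theorem~1]{yang}.
We include it for completeness; \emph{the convergence proof does not use it}.

\begin{thm}[Byzantine Resilience in the Mean]\label{thm:res}
For each $\alpha\in(0,\pi/2]$, there is a constant $M\ge1$ with the following
property. If $k\ge M$, $\norm{\ba_k}_{L^2}\ge M\eta_{k-1}$, and
$c\rho_l\le\norm{\ba_l}\sin\alpha$ almost surely for $l=k-1,k$, then
\[
\E\langle\tg_k,\ba_k\rangle\ge(1-\sin\alpha)\,\E\norm{\ba_k}^2 .
\]
Moreover, for all $k\ge1$ and $r\ge1$,
\[
\E\norm{\tg_k}^r\le(1+2\gamma)^rn^r
\max_{i\in\cH,\;l\in\{k-1,k\}}\E\norm{g_i(\w_l)}^r .
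\]
\end{thm}

The expectations here are unconditional. Restrictions to late iterations and
relatively small steps also occur in the proof in \cite{yang}, though not in its
statement. We now state the main result.

\begin{thm}[Almost Sure Convergence]\label{thm:main}
Under Assumptions~\ref{as:dev}--\ref{as:step}, for every attack by $q<m/2$
workers, almost surely at least one of the following holds:
\begin{enumerate}
\item[(a)] $\norm{\nabla F(\w_k)}\le c\kappa\sqrt d\,\sigma_k$ for infinitely
many $k$;
\item[(b)] $\nabla F(\w_k)\to0$.
\end{enumerate}
\end{thm}

\begin{rem}
We compare Theorem~\ref{thm:main} with \cite[Theorem~2]{yang}.

i) \emph{Mode of convergence.}
The proof in \cite{yang} invokes resilience, which presupposes that the iterates
are always outside the flat region, and concludes that $\nabla F(\w_k)\to0$.
In \cite{blanchard}, such a conclusion is interpreted as saying that the region
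is almost surely reached. Theorem~\ref{thm:main} contains both statements.
On paths that eventually stay outside the region, it gives (b).
If $\sigma_k\equiv\sigma>0$, then (b) implies (a), so the region is almost surely
visited infinitely often.

ii) \emph{Radius.}
If $(1+2\gamma)\kappa\le3+2\gamma$, the choice $c=(3+2\gamma+\epsilon)/\kappa$
gives exactly the region \eqref{eq:printed}.
In particular, whenever the conclusion of \cite[Lemma~1]{yang} is true, as in
Lemma~\ref{lem:median}~ii), we obtain \eqref{eq:printed} for all $q<m/2$, even
with $1+2\gamma$ in place of $3+2\gamma$.
For independent unbiased workers, Lemma~\ref{lem:median}~iii) gives
$\kappa\le(1-2q/m)^{-1/2}+n^{-1/2}$.
This yields \eqref{eq:printed} for all large $m$ if
$q/m\le\beta$ for a fixed $\beta<4(1+\gamma)/(3+2\gamma)^2$.
The threshold is $0.32$ when $\gamma=1$.
\end{rem}

\section{Counterexamples}\label{sec:counter}

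We now show that both departures from the printed theorem are necessary.
In this section $d=1$ and $\sigma_k\equiv1$, while $w_0$ and $\gamma\ge1$ are
arbitrary. We also require $\sum_k\eta_k^2<\infty$, as in \cite{yang}.

\begin{prop}[Uphill Drift]\label{prop:drift}
Let $m>2q+1$ be odd, and let $b\ge1$ be an integer with
$\kappa_0^2\ge20(b^2+1)$. Let $F$ be infinitely differentiable, with $F'$ and
$F''$ bounded and $F'\le b/2$.
Then there are an empirical risk problem with risk $F$, satisfying
Assumptions~1--6 of \cite{yang} with i.i.d.\ honest workers, and an attack under
which, almost surely, $w_k\to+\infty$ and $w_{k+1}-w_k\to0$.
\end{prop}

Every $b$ is admissible for some system: take $q=40(b^2+1)-3$ and $m=2q+3$, so
that $s=2$ and $n=40(b^2+1)$.

\smallskip
{\em 1) The radius must grow with $\kappa_0$:}
Take $F(w)=\frac b2\sqrt{1+w^2}$, which is convex and has a unique minimizer.
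Then $F'(w_k)\to b/2$ almost surely. If $b>2(3+2\gamma+\epsilon)$, the iterates
visit the region \eqref{eq:printed} only finitely often, and their distance from
it tends to infinity. This refutes Theorem~2 and Lemma~3 of \cite{yang}.
Further, if $\kappa_0^2\ge40$, the largest admissible $b$ satisfies
$\kappa_0^2<20((b+1)^2+1)\le100b^2$. The limiting gradient then exceeds
$\kappa_0/20$. For fixed $\gamma$, the radius in Theorem~\ref{thm:main} thus has
the optimal order in $\kappa_0$.

\smallskip
{\em 2) The iterates need not stay in the region:}
Take $b=1$, $q=77$, $m=157$, and $F'=(1-\varphi)/2$, where $\varphi\ge0$ is
smooth and periodic with mean one. Then $F$ is periodic, so it has a minimizer.
The iterates cross all sufficiently distant periods with vanishing steps. Hence
$\limsup_k|F'(w_k)|=\max|F'|$ almost surely.
A tall, narrow bump $\varphi$ makes this value as large as we wish, with
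$m,q,\gamma,\sigma$ fixed. So ``infinitely many $k$'' in
Theorem~\ref{thm:main} cannot become ``all large $k$'' for any radius that
depends only on these parameters and $d$.

\section{Conclusion}\label{sec:conclusion}

The almost sure guarantee for LICM-SGD follows from a count for the median, a
triangle inequality for the screening test, and one stopped descent sum.
The argument covers every Byzantine minority and needs only second moments and a
Lipschitz gradient. The counterexamples show why the original statement has to be
amended. We have not determined the best dependence of the radius on $\gamma$, or
the exact set of triples $(m,q,\gamma)$ for which the constant in
\eqref{eq:printed} is valid.

\section{Supplementary Material}\label{sec:supp}

\subsection{Setup of the Counterexamples}\label{subsec:setup}

{\bf Data and Loss:}
The data set has one sample $\xi=-b$ and $b^2$ samples $\xi=1/b$, so a uniform
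sample has mean zero and variance one. The loss is $f(w,\xi)=F(w)+\xi w$, and its
average over the data is $F$. In each iteration, every honest worker draws an
independent uniform sample and reports $F'(w_k)+\xi$.
These reports are unbiased and bounded, with unit variance. Together with the
conditions on $F$ and $\eta_k$, this verifies Assumptions~1--6 of \cite{yang}.

\smallskip
{\bf Attack Model:}
Every Byzantine worker reports $F'(w_k)-b$.
We call this value \emph{low}, and we call $F'(w_k)+1/b$ \emph{high}.

\subsection{Proofs of the Main Results}\label{subsec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:median}]
In each coordinate, at least $\lceil m/2\rceil$ reports are no smaller than the
median, and at least $s$ of these are honest. Likewise, at least $s$ honest
reports are no larger than the median. So, for any $\bv\in\mathbb{R}^d$, at least
$s$ honest reports lie on one side of $[\bv]_j$ at distance at least
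$|[\bu_k-\bv]_j|$. Squaring and summing over $j$ gives
\begin{equation}\label{eq:count}
s\norm{\bu_k-\bv}^2\le\sum_{i\in\cH}\norm{g_i(\w_k)-\bv}^2 .
\end{equation}
Taking $\bv=\ba_k$ and applying $\E_k$ proves i).
The same observation gives
$[\be_k]_j^2\le\max_{i\in\cH}[g_i(\w_k)-\ba_k]_j^2$, which proves ii).

For iii), let $\bv$ be the average of the honest reports, let $V_j$ be their
empirical variance in coordinate $j$, and let $t_j=|[\bu_k-\bv]_j|$.
Cantelli's inequality states that $\Pr(X-\E X\ge t)\le V/(V+t^2)$ for $t>0$,
where $V$ is the variance of $X$. Applied to the empirical distribution, it gives
$s/n\le V_j/(V_j+t_j^2)$ when $t_j>0$. Hence $t_j^2\le V_j(n-s)/s$ in all cases.
Also $\sum_jV_j\le\frac1n\sum_{i\in\cH}\norm{g_i(\w_k)-\ba_k}^2$, so
$\E_k\norm{\bu_k-\bv}^2\le d\sigma_k^2(n-s)/s$.
Independence and unbiasedness give $\E_k\norm{\bv-\ba_k}^2\le d\sigma_k^2/n$.
Minkowski's inequality now proves iii).
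\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
The ball with center $\bu_{k-1}$ and radius $\gamma\norm{\bu_k-\bu_{k-1}}$
contains $\bu_k$ and every accepted report. By convexity, it contains $\tg_k$.
Thus, for any $\bv$,
\begin{align}
\norm{\tg_k-\bv}&\le\gamma\norm{\bu_k-\bu_{k-1}}+\norm{\bu_{k-1}-\bv}\nonumber\\
&\le\gamma\norm{\bu_k-\bv}+(1+\gamma)\norm{\bu_{k-1}-\bv}.\label{eq:ball}
\end{align}
Take $\bv=\ba_k$ and use $\bu_{k-1}-\ba_k=\be_{k-1}-\bD_k$.
\end{proof}

Two facts are used below. First, Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:lag}
\norm{\bD_k}\le L\eta_{k-1}\norm{\tg_{k-1}} .
\end{equation}
Second, by \eqref{eq:median}, \eqref{eq:screen}, and induction on $k$, each of
$\w_k$, $\ba_k$, and $\tg_k$ is square integrable. Since $F$ grows at most
quadratically, each $F(\w_k)$ is integrable.

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Let $x_k$, $y_k$, and $\delta_k$ be the $L^2$ norms of $\tg_k-\ba_k$, $\ba_k$, and
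$\bD_k$, so that $y_{k-1}\le y_k+\delta_k$.
Choose $K$ with $4(1+\gamma)L\eta_k\le1$ for $k\ge K$, and let
$B=\max\{x_K,\,2(1+2\gamma)\kappa\sqrt d\,\sigma\}$.
Suppose that $k>K$ and $x_{k-1}\le y_{k-1}+B$, as is true for $k=K+1$.
Then \eqref{eq:lag} gives $\delta_k\le L\eta_{k-1}(2y_k+2\delta_k+B)$, whence
\begin{equation}\label{eq:delta}
\delta_k\le2L\eta_{k-1}(2y_k+B).
\end{equation}
By \eqref{eq:median} and \eqref{eq:screen},
$x_k\le B/2+(1+\gamma)\delta_k\le y_k+B$.
So \eqref{eq:delta} holds for all $k>K$ by induction.

Now let $M>K$, and let $k$ satisfy the hypotheses of the theorem. Then
\eqref{eq:median}, \eqref{eq:screen}, and \eqref{eq:delta} give
\begin{gather*}
x_k\le\frac{1+2\gamma}{c}\,y_k\sin\alpha+2(1+\gamma)\delta_k,\\
\delta_k\le(4L\eta_{k-1}+2LB/M)\,y_k .
\end{gather*}
As $c>1+2\gamma$ and $k\ge M$, a large enough $M$ ensures $x_k\le y_k\sin\alpha$.
The first claim follows from $\E\langle\tg_k,\ba_k\rangle\ge y_k^2-x_ky_k$.

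For the second claim, \eqref{eq:count} with $\bv=0$ gives
$\norm{\bu_l}\le\sum_{i\in\cH}\norm{g_i(\w_l)}$. Insert this into
\eqref{eq:ball} with $\bv=0$ and apply Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $c>1+2\gamma$ and $\eta_k\to0$, for every large $K$ the numbers
\[
h=L\sup_{k\ge K}\eta_k,\qquad \theta=\frac{1+2\gamma}{c}+2(1+\gamma)h
\]
satisfy $\theta^2<1-h$. Fix such a $K$. Let $\tau$ be the first $k\ge K$ with
$\norm{\ba_k}\le c\rho_k$, and let $\tau=\infty$ if there is none.
If (a) fails, then $\tau=\infty$ for one of these countably many $K$.
It therefore suffices to show that $\ba_k\to0$ almost surely on $\{\tau=\infty\}$.

For $N>K$, define a seminorm on random sequences by
\[
\norm{\bx_k}_*^2=\E\sum_{k=K+1}^{\min(N,\tau)}\eta_k\norm{\bx_k}^2 ,
\]
and put $Z=(\norm{\ba_k}_*^2+\norm{\tg_k}_*^2)^{1/2}<\infty$.
Below, $O(1)$ denotes a quantity bounded independently of $N$.

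\smallskip
\emph{Step 1: Descent.}
Smoothness gives
\[
F(\w_{k+1})\le F(\w_k)-\eta_k\langle\ba_k,\tg_k\rangle
+\tfrac L2\eta_k^2\norm{\tg_k}^2 .
\]
Substitute
$2\langle\ba_k,\tg_k\rangle=\norm{\ba_k}^2+\norm{\tg_k}^2-\norm{\tg_k-\ba_k}^2$,
use $L\eta_k\le h$, sum over $K<k\le\min(N,\tau)$, and take expectations.
The values of $F$ telescope, leaving
\begin{equation}\label{eq:energy}
(1-h)Z^2\le\norm{\tg_k-\ba_k}_*^2+2\,\E[F(\w_{K+1})-\inf F].
\end{equation}

\emph{Step 2: The error is a fraction of $Z$.}
We bound the three terms of \eqref{eq:screen}.
By \eqref{eq:lag}, $\eta_k\norm{\bD_k}^2\le h^2\eta_{k-1}\norm{\tg_{k-1}}^2$ for
$k>K$. Shifting the index gives
\[
\norm{\bD_k}_*\le hZ+O(1).
\]
The event $\{\tau\ge k\}$ belongs to $\cP_{k-1}$, so \eqref{eq:median} applies
inside the seminorm to both $\be_k$ and $\be_{k-1}$.
Moreover, $\rho_l\le\norm{\ba_l}/c$ for $K\le l<\tau$, and the single term with
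$l=\tau$ is bounded because $\sigma_l\le\sigma$. Hence
\begin{align*}
\norm{\be_k}_*&\le\norm{\rho_k}_*\le Z/c+O(1),\\
\norm{\be_{k-1}}_*&\le\norm{\rho_{k-1}}_*\le\norm{\ba_k-\bD_k}_*/c\\
&\le(1+h)Z/c+O(1).
\end{align*}
As $c>1$, inequality \eqref{eq:screen} now gives
$\norm{\tg_k-\ba_k}_*\le\theta Z+O(1)$.

\smallskip
\emph{Step 3: Conclusion.}
By \eqref{eq:energy}, $(1-h)Z^2\le(\theta Z+O(1))^2+O(1)$.
Since $\theta^2<1-h$, this forces $Z=O(1)$.
Letting $N\to\infty$, monotone convergence shows that
\begin{equation}\label{eq:sum}
\sum_k\eta_k\big(\norm{\ba_k}^2+\norm{\tg_k}^2\big)<\infty
\quad\text{a.s. on }\{\tau=\infty\}.
\end{equation}
For $k\ge K$, inequality \eqref{eq:lag} and $L\eta_k<1$ give
\begin{align*}
\big|\norm{\ba_{k+1}}^2-\norm{\ba_k}^2\big|
&\le2\norm{\ba_k}\norm{\bD_{k+1}}+\norm{\bD_{k+1}}^2\\
&\le2L\eta_k\big(\norm{\ba_k}^2+\norm{\tg_k}^2\big).
\end{align*}
So $\norm{\ba_k}^2$ converges on every path where the sum in \eqref{eq:sum} is
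finite. Its limit is zero, because $\sum_k\eta_k\norm{\ba_k}^2<\infty$ and
$\sum_k\eta_k=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Use the construction of Section~\ref{subsec:setup}.
Since $m$ is odd and $d=1$, the median is one of the reports. It passes the test,
so $\cT_k\ne\emptyset$. All reports are bounded by a constant, so
$w_{k+1}-w_k\to0$ uniformly over paths. Hence there is a deterministic $k_0\ge1$
with $(1+\gamma)|\Delta_k|<b$ for $k\ge k_0$.

Let $\chi_k=1$ if fewer than $s$ honest reports are low in iteration $k$, and let
$\chi_k=0$ otherwise. These variables are i.i.d.
The number of low honest reports is binomial, with mean
$\mu=n/(b^2+1)\ge20s$ and variance at most $\mu$. By Chebyshev's inequality,
\[
p\triangleq\E\chi_k\le\frac{\mu}{(\mu-s)^2}\le\frac1{0.95^2\mu}<\frac1{16}.
\]

If $\chi_k=0$, at least $q+s=(m+1)/2$ reports are low, so $u_k=a_k-b$.
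Suppose that $k\ge k_0$ and $\chi_{k-1}=\chi_k=0$.
The test then has threshold $\gamma|\Delta_k|$, while a high report is at distance
at least $b-|\Delta_k|>\gamma|\Delta_k|$ from $u_{k-1}$.
So only low reports are accepted, and $\tilde g_k=a_k-b$.
In every other case, $\tilde g_k\le a_k+1/b\le a_k+b$.
Since $a_k\le b/2$, for all $k\ge k_0$ we obtain
\begin{align*}
\tilde g_k&\le-b/2+2b(\chi_{k-1}+\chi_k)\\
&\le-b/4+2b(\chi_{k-1}-p)+2b(\chi_k-p).
\end{align*}
Each of the series $\sum_k\eta_k(\chi_k-p)$ and $\sum_k\eta_k(\chi_{k-1}-p)$ has
independent centered terms with summable variances. By Kolmogorov's convergence
criterion, both converge almost surely. Since $\sum_k\eta_k=\infty$, it follows
that $\sum_k\eta_k\tilde g_k=-\infty$, that is, $w_k\to+\infty$ almost surely.
\end{proof}

\end{document}
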